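# The Cost of Avoiding Private Recursion in Tight Encodings of Set Cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** The procedure of Fandinno, Lifschitz, Lühne, and Schaub for verifying logic programs with ANTHEM applies to programs that are tight and do not use private recursion. We show that these two conditions can force stable models to be large. Fix $k$, and take any such program that has a stable model exactly when $k$ of $n$ given sets cover the union of all of them. For every $\varepsilon>0$ and all large $n$, the number of outputs that it can produce across these inputs, multiplied by the largest number of non-input atoms in its stable models, is at least $n^{k-\varepsilon}$. The exponent is optimal, and arithmetic and unsafe rules are allowed. If the program has no output symbols, it needs $n^{k-\varepsilon}$ private atoms and a private symbol of arity at least $k$, although $k+1$ atoms of arity at most one suffice with private choice rules. For exact cover and for parity, the same product is at least $2^{n^\gamma}$, where $\gamma>0$ depends on the program. No complexity-theoretic assumptions are used.

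## 1 Introduction

Fandinno et al. (2020) showed how program completion (Clark 1978) can be used to verify answer set programs with input and output. Their procedure imposes two conditions. The program must be *tight*, so that completion describes its stable models (Fages 1994). It must also avoid *private recursion*, so that its auxiliary predicates are determined by its input and output. The first condition has since been relaxed to local tightness (Fandinno et al. 2024). The second is still imposed by version 2.0 of the verification system ANTHEM (Fandinno et al. 2025).

One may hope to extend the reach of the procedure by rewriting programs until they meet both conditions. As an example, take the rules

$$
\begin{array}{ll}
\{\mathit{pick}_i(Y)\}\leftarrow s(X,Y) & (1\le i\le k),\\
\leftarrow \mathit{pick}_i(Y)\land \mathit{pick}_i(Z)\land Y\ne Z & (1\le i\le k),\\
\mathit{covered}(X)\leftarrow \mathit{pick}_i(Y)\land s(X,Y) & (1\le i\le k),\\
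\leftarrow s(X,Y)\land \mathit{not}\ \mathit{covered}(X),
\end{array}
$$

where $s(X,Y)$ says that $X$ belongs to the set named $Y$. They have a stable model iff the union of the given sets can be covered by $k$ of them. If the symbols $\mathit{pick}_i$ are private, then the choice rules count as private recursion.

There are two obvious repairs. We can make these symbols public, so that for $n$ sets there are about $n^k$ possible outputs. Or we can replace guessing by a private table of all $k$-tuples that fail to be covers, so that a stable model may have about $n^k$ atoms.

We prove that no repair is substantially better. For a tight encoding of this problem without private recursion, the product of the two quantities is at least $n^{k-\varepsilon}$ for large $n$ (Theorem 1). This gives a first-order specification for which private recursion reduces the number of private atoms from nearly $n^k$ to a constant, and their arity from $k$ to one (Theorem 2). For other problems, dropping either of the two conditions gives an exponential saving (Theorem 3).

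The closest earlier results concern circuits of bounded depth. Building on the work of Rossman (2008) and Amano (2010), Choudhury et al. (2026) proved that such circuits need $n^{k-\varepsilon}$ gates for the $k$-orthogonal vectors problem, which is a form of our covering problem. Chukhin (2026) gives bounds of the same strength, including one for dominating sets.

Applied to programs, these results bound the size of the ground instantiation. They do not bound the size of stable models. For instance, one rule with a long body detects $k$-cliques while deriving a single atom, although this problem needs circuits of size $n^{k/4}$ (Rossman 2008). Moreover, a program with arithmetic can have infinitely many ground atoms and use a different small subset of them for each input. Our Main Lemma therefore allows infinitely many gates, does not charge for rule instances, and counts only the gates that are true when an input is accepted.

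## 2 Review: Programs and Completion

We use the language of Fandinno et al. (2020). Its *precomputed terms* are numerals, symbolic constants, $\mathit{inf}$, and $\mathit{sup}$. They are totally ordered, with numerals preceding symbolic constants. Other terms are built using variables, arithmetic operations, and intervals. A program is a finite set of basic rules, choice rules, and constraints, whose bodies are conjunctions of literals and comparisons. Variables range over all precomputed terms, and rules need not be safe.

An *io-program* $\Omega$ is a program together with sets of *placeholders*, *input symbols*, and *output symbols*. Input symbols do not occur in heads. The remaining predicate symbols are *private*. An *input* $(\mathbf v,\mathbf i)$ consists of values for the placeholders and a set of precomputed input atoms. The program $\Omega(\mathbf v,\mathbf i)$ is formed by substituting these values and adding these atoms as facts. Deleting the private atoms from its stable models gives the *io-models* of $\Omega$ for that input.

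The *predicate dependency graph* has an edge from $p$ to $q$ if some rule has $p$ in the head and $q$ in the body. The edge is *positive* if some such occurrence of $q$ is not preceded by *not*. An io-program is *tight* if no cycle consists of positive edges. It *uses private recursion* if some cycle consists of private symbols, or some choice rule has a private symbol in the head.

We call an io-program **admissible** if it is tight and does not use private recursion.

Consider a tight io-program with values substituted for its placeholders, and declare all its non-input symbols to be output symbols. By Theorem 2 of Fandinno et al. (2020), its stable models are the standard models of its completion. The right-hand side of a completed definition is a disjunction of existentially quantified conjunctions. Apart from arithmetic conditions and comparisons, each conjunction contains one literal for every literal in the body of a rule, and also the head atom if the rule is a choice rule. Constraints are represented by negations of such formulas. Expanding the quantifiers and evaluating the arithmetic gives the following form of that theorem.

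**Proposition 1.** *For every tight io-program $\Omega$ there is a number $w\ge1$ with the following property. Given $\mathbf v$, we can assign a countable set $D(h)$ of conjunctions of at most $w$ precomputed literals to every precomputed non-input atom $h$, and another such set $D(\bot)$ to the constraints. A set $\mathcal I$ of precomputed atoms with input part $\mathbf i$ is a stable model of $\Omega(\mathbf v,\mathbf i)$ iff*

- *for every non-input atom $h$, we have $h\in\mathcal I$ iff $\mathcal I$ satisfies a member of $D(h)$, and*
- *$\mathcal I$ satisfies no member of $D(\bot)$.*

*Every atom occurring in $D(h)$ either has a predicate symbol that is a successor of the symbol of $h$ in the dependency graph, or is $h$ itself and comes from a choice rule.*

The treatment of division was corrected in later work (see Fandinno et al. 2024). Its details play no role here.

## 3 Review: Circuits of Bounded Depth

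A *circuit* consists of negation gates and of conjunction and disjunction gates with any number of arguments. Its *size* is the number of gates. A *$p$-random restriction* treats the variables independently: it leaves a variable free with probability $p$, and otherwise sets it to 0 or 1 with equal probability.

**Proposition 2** (Ajtai 1983; Furst et al. 1984; Håstad 1987). *For all positive $\Delta$, $C$, $\gamma$ there is a number $c$ such that the following holds for all large $N$. If an $N^{-\gamma}$-random restriction is applied to a circuit of depth at most $\Delta$ and size at most $N^C$, then, with probability at least $1-N^{-C}$, the function computed by each gate depends on at most $c$ variables.*

This form follows from the switching lemma. Under a $p$-random restriction, a DNF or CNF of width $t$ fails to have a decision tree of depth less than $t$ with probability at most $(5pt)^t$ (see O'Donnell 2014, Section 4.4). Apply the lemma to one level of the circuit at a time, with $p=N^{-\gamma/\Delta}$ and $t>2C\Delta/\gamma$, and take $c=2^t$.

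**Proposition 3** (Håstad 1987). *For every $\Delta$ there is $\gamma>0$ such that, for all large $r$, no circuit of depth at most $\Delta$ and size at most $2^{r^\gamma}$ agrees with the parity of $r$ bits on three quarters or more of all assignments.*

## 4 Main Lemma

Let $B$ be a finite nonempty set of Boolean variables. A *$(d,w)$-network* over $B$ is a countable set of *gates*, divided into layers $1,\dots,d$, with one gate designated as *final*. Every gate has a set of *bodies*. A body is a set of at most $w$ literals, each of which is a variable or a gate from a lower layer, possibly negated.

On an assignment $x\in\{0,1\}^B$, a body is true if all its literals are true, and a gate is true if one of its bodies is true. The network *accepts* $x$ if its final gate is true. Its *energy* on $x$ is the number of true gates. This term comes from the study of circuits (Uchizawa et al. 2006; Dinesh et al. 2018).

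A family of networks *recognizes* a set $X$ of assignments *with energy $S$* if

- no member of the family accepts an assignment outside $X$, and
- every $x\in X$ is accepted by a member whose energy on $x$ is at most $S$.

Nothing is assumed about the energy on rejected assignments. This is essential for our application, because a rejected candidate is not a stable model.

We write $[N]$ for $\{1,\dots,N\}$. Given positive integers $\ell$, $K$, $N$, let

$$E=[K]^\ell,\qquad B=E\times[N]^\ell .$$

For $z\in[N]^K$ and $e\in E$, let $z[e]$ be the variable $(e,(z_{e_1},\dots,z_{e_\ell}))$. Define

$$H_{\ell,K,N}=\{x\in\{0,1\}^B : \text{for some } z\in[N]^K,\ x(z[e])=1\text{ for all }e\in E\}.$$

This is a version of the problem of finding a clique in a hypergraph.

**Main Lemma.** *For all $d$, $w$, and $\delta\in(0,1/3)$ there are $\ell$ and $K_0$ such that, for every $K\ge K_0$ and all sufficiently large $N$, the following holds. If a family of $G$ networks, each of them a $(d,w)$-network, recognizes $H_{\ell,K,N}$ with energy $S$, then*

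$$G\cdot S>N^{(1-3\delta)K}.$$

The bound on depth cannot be omitted, since every Boolean function has a circuit whose energy is linear in the number of variables (see Dinesh et al. 2018). The lemma and the theorems below are proved in Appendix A.

## 5 Encodings of Set Cover

### 5.1 Outputs and Stable Models

Let $\Omega$ be an io-program and $\mathcal X$ a set of inputs. Consider all stable models of the programs $\Omega(\mathbf v,\mathbf i)$ with $(\mathbf v,\mathbf i)\in\mathcal X$. We define two quantities, either of which may be infinite:

- $G(\Omega,\mathcal X)$ is the number of different output parts of these models;
- $S(\Omega,\mathcal X)$ is the supremum of their numbers of non-input atoms.

Fix a sequence $a_1,a_2,\dots$ of distinct precomputed terms to name elements, and a sequence $b_1,b_2,\dots$ of distinct precomputed terms to name sets. Both numerals and symbolic constants are allowed. Let $\mathcal X_{n,m}$ consist of all subsets of

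$$\{s(a_i,b_j): i\le m,\ j\le n\}.$$

An io-program with the input symbol $s/2$ and no placeholders *encodes $k$-cover* if it has an io-model for a finite input exactly when the union of the sets described by that input can be covered by at most $k$ of them. Its output symbols, and the meaning of its outputs, are arbitrary.

**Theorem 1.** *Let $k\ge1$ and $0<\varepsilon<1$, and let $\Omega$ be an admissible io-program that encodes $k$-cover. For all sufficiently large $n$ and for $m=\lceil n^\varepsilon\rceil$,*

$$G(\Omega,\mathcal X_{n,m})\cdot S(\Omega,\mathcal X_{n,m})\ \ge\ n^{k-\varepsilon}.$$

The proof uses tightness only through Proposition 1. By Theorem 2 of Fandinno et al. (2024), the bound therefore also holds for programs without private recursion that are locally tight on all finite inputs.

### 5.2 Optimality

For $0\le j\le k$, let $\mathit{Tuple}$ stand for

$$\mathit{pick}_1(Y_1)\land\dots\land\mathit{pick}_j(Y_j)\land s(X_{j+1},Y_{j+1})\land\dots\land s(X_k,Y_k).$$

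The io-program $\Omega_{k,j}$ has the output symbols $\mathit{pick}_1/1,\dots,\mathit{pick}_j/1$ and the rules

$$
\begin{array}{l}
\{\mathit{pick}_i(Y)\}\leftarrow s(X,Y)\qquad(1\le i\le j),\\
\leftarrow \mathit{pick}_i(Y)\land \mathit{pick}_i(Z)\land Y\ne Z\qquad(1\le i\le j),\\
\mathit{missed}(Y_{j+1},\dots,Y_k)\leftarrow \mathit{Tuple}\land s(X,Y)\land \mathit{not}\ s(X,Y_1)\land\dots\land\mathit{not}\ s(X,Y_k),\\
\mathit{found}\leftarrow \mathit{Tuple}\land \mathit{not}\ \mathit{missed}(Y_{j+1},\dots,Y_k),\\
\leftarrow s(X,Y)\land\mathit{not}\ \mathit{found}.
\end{array}
$$

It is admissible. For the empty input, its only stable model is empty. For any other input, its stable models correspond to the $j$-tuples of nonempty sets that can be extended to a covering $k$-tuple, with repetitions allowed. Hence it encodes $k$-cover, and

$$G(\Omega_{k,j},\mathcal X_{n,m})\le n^j+1,\qquad S(\Omega_{k,j},\mathcal X_{n,m})\le n^{k-j}+j+1 .$$

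The product is $O(n^k)$ for every $j$. Thus the exponent in Theorem 1 is attained by each of these $k+1$ ways of dividing the work between output and private symbols.

### 5.3 Private Recursion

Consider the specification with the input symbol $s/2$, with no placeholders, output symbols, or assumptions, and with the single spec

$$\exists Y_1\dots Y_k\,\forall X\,\bigl(\exists Y\,s(X,Y)\to s(X,Y_1)\lor\dots\lor s(X,Y_k)\bigr).\tag{1}$$

An io-program with these public symbols *implements* it, in the sense of Fandinno et al. (2020), if it has an io-model for exactly those inputs that satisfy (1).

**Theorem 2.** *Let $k\ge1$.*

*(a) Specification (1) is implemented by a tight io-program whose private symbols have arity at most 1 and whose stable models have at most $k+1$ private atoms.*

*(b) It is implemented by an admissible io-program whose private symbols have arity at most $k$ and whose stable models for inputs in $\mathcal X_{n,m}$ have at most $n^k+1$ private atoms.*

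*(c) Every admissible io-program that implements it has a private symbol of arity at least $k$. For every $\varepsilon\in(0,1)$ and all large $n$, such a program has a stable model with at least $n^{k-\varepsilon}$ private atoms for some input in $\mathcal X_{n,\lceil n^\varepsilon\rceil}$.*

The program in (a) uses private choice rules. They can be replaced by the rules

$$\mathit{pick}_i(Y)\leftarrow s(X,Y)\land\mathit{not}\ \mathit{not}\ \mathit{pick}_i(Y)$$

without affecting tightness or the stable models. So neither clause in the definition of private recursion can be disregarded in the lower bound.

## 6 Exponential Bounds

We now consider two problems whose inputs include a placeholder for a positive integer $n$. In each case, $\mathcal X_n$ denotes the set of inputs for a given value of $n$.

- *Parity.* An input is a subset of $\{\mathit{bit}(1),\dots,\mathit{bit}(n)\}$. It is positive if its cardinality is odd.
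- *Exact cover.* An input is a subset of $\{s(i,j): i\in[2n],\ j\in[n]\}$. It is positive if some of the sets that it describes partition the union of all of them.

**Theorem 3.** *For either problem, let $\Omega$ be an admissible io-program that, for every $n$, has an io-model for exactly the positive members of $\mathcal X_n$. There is $\gamma>0$ such that, for all large $n$,*

$$G(\Omega,\mathcal X_n)\cdot S(\Omega,\mathcal X_n)\ \ge\ 2^{n^\gamma}.$$

Such programs do exist. Both properties can be expressed by first-order sentences that code finite sequences by integers, and a sentence can be converted into nonrecursive rules (Lloyd and Topor 1984).

Each half of admissibility is needed in Theorem 3. First, take the exact cover program of Fandinno et al. (2020, Section 1) and declare its output symbol private. The result is tight and has $G=1$ and $S\le3n$.

Second, take the following program with the output symbol $\mathit{par}/2$:

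$$
\begin{array}{l}
\mathit{par}(0,0),\\
\mathit{par}(I,P)\leftarrow I=1..n\land \mathit{par}(I-1,P)\land\mathit{not}\ \mathit{bit}(I),\\
\mathit{par}(I,1-P)\leftarrow I=1..n\land \mathit{par}(I-1,P)\land \mathit{bit}(I),\\
\mathit{par}(0..n,\,0..1)\leftarrow \mathit{par}(n,1),\\
\leftarrow\mathit{not}\ \mathit{par}(n,1).
\end{array}
$$

It is not tight, but it has no private symbols. For an even input it has no stable model. For an odd input, the fourth rule derives all $2n+2$ output atoms. Thus $G=1$ and $S=2n+2$.

In both examples, Theorem 3 shows that every admissible program with the same io-models has stable models with at least $2^{n^\gamma}$ atoms.

## 7 Conclusions

We have determined the exponent in the trade-off between outputs and stable model size for admissible encodings of $k$-cover. We have also found the least arity of private symbols needed to implement specification (1) admissibly. Finally, we have shown that rewriting a program to satisfy the conditions of Fandinno et al. (2020) can enlarge its stable models exponentially, even if it violates only one of them. These results limit what can be achieved by rewriting programs. They do not exclude verification methods that treat private recursion directly.

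Theorem 3 is similar in spirit to the lower bound of Lifschitz and Razborov (2006). Their result concerns the length of propositional formulas equivalent to a program, and it depends on a complexity-theoretic conjecture.

The proof of the Main Lemma follows Rossman's (2008) method of planting a clique and examining its parts of intermediate size. Like Amano (2010), we use hypergraphs to bring the exponent close to that of exhaustive search. The additional steps serve to pass from circuit size to energy. They are the construction in Lemma 1, the use of the first true body in Lemma 2, and the count of surviving gates in Lemma 3. The first of these borrows the idea of detecting large sets by sampling (Stockmeyer 1983). The reduction to set cover is a variant of the reductions to orthogonal vectors used by Abboud et al. (2018) and Choudhury et al. (2026).

We leave open whether Theorem 1 holds for all programs without private recursion, with no tightness assumption.

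## Appendix A Proofs

### A.1 Main Lemma

We first replace a family of networks by one finite network whose energy is small on all assignments.

**Lemma 1.** *For all $d$ and $w$ there is a constant $c\ge2$ with the following property. Suppose that a family of $G$ networks over $B$, each a $(d,w)$-network, recognizes $X$ with energy $S$. Let $\mu$ be a probability distribution on $X$, and let $T=cGS|B|$. Then there is a $(2d+2,w+d)$-network such that*

*(a) it accepts only members of $X$, and the set that it accepts has $\mu$-measure at least $1/2$;*

*(b) its energy on every assignment is at most $T$;*

*(c) it has at most $T^c$ gates and bodies.*

*Proof.* We may assume that $S$ is an integer. It is positive because the final gate is true on accepted assignments. Partition $X$ into sets $X_1,\dots,X_G$ so that the $j$-th network accepts every member of $X_j$ with energy at most $S$.

Fix $j$, and *mark* each gate of the $j$-th network independently with probability $1/(8S)$. Modify the network in three steps.

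1. Immediately below each layer $i$, insert an *alarm* gate $\alpha_i$. Its bodies are all bodies of the marked gates of layer $i$.
2. Add the literal $\neg\alpha_i$ to every body of every gate of layer $i$.
3. Add a new final gate with the single body $\{f,\neg\alpha_1,\dots,\neg\alpha_d\}$, where $f$ is the old final gate.

The result is a $(2d+1,w+d)$-network. We keep the old numbering of layers when discussing it.

If no alarm is true on $x$, then all old gates have their old values. Hence the modified network accepts only assignments that were accepted before. If none of the gates originally true on $x$ is marked, then induction on the layers shows that no alarm is true. So each $x\in X_j$ is rejected with probability at most $1/8$. By Markov's inequality, the rejected part of $X_j$ has measure greater than $\mu(X_j)/2$ with probability at most $1/4$.

Now fix any assignment $x$, a layer $i$, and the marks in the lower layers. These determine the set $U$ of gates of layer $i$ that have an original body true in the modified network. Only members of $U$ can be true in that layer, and none is true if $U$ contains a marked gate. Put $t=8S(|B|+d)$. The probability that more than $t$ gates of the layer are true is at most

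$$\Bigl(1-\frac1{8S}\Bigr)^{t}\le \exp(-|B|-d).$$

The sum of these bounds over the $2^{|B|}$ assignments and $d$ layers is less than $1/2$. Consequently, for some choice of marks, the modified network accepts at least half of $X_j$ by measure and has energy at most $d(t+1)+1$ everywhere.

Make such a choice for each $j$. Take the disjoint union of the modified networks, and add a final gate that computes the disjunction of their final gates. This gives (a) and (b) if $c$ is large enough.

For (c), replace every gate that is false on all assignments by the constant false, simplify the bodies, and delete those that are false on all assignments. The final gate survives by (a). Every remaining gate has a body. Every remaining body belongs to at most $T$ gates, because some assignment makes all these gates true at once.

If there are $M$ variables and gates below some layer, that layer therefore has at most $(2M+1)^{w+d}$ distinct bodies, each used by at most $T$ gates. Starting from $M=|B|\le T$ and repeating this estimate $2d+2$ times gives a bound $T^{O(1)}$, with an exponent depending only on $d$ and $w$. ∎

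We now choose the parameters. Given $d$, $w$, and $\delta$, let

$$W=w+d,\qquad \eta=\frac{\delta}{4(W+1)}.$$

Choose $\ell$ so that $\eta^{1/\ell}\ge1-\delta$, and choose $K_0\ge\max(\ell/\delta,\,1/\eta)$. Fix $K\ge K_0$, and write $L=|E|=K^\ell$ and $H=H_{\ell,K,N}$. Note that $\eta L\ge1$. Call a set $Q\subseteq E$

- *small* if $|Q|\le\eta L$;
- *medium* if $\eta L<|Q|\le(W+1)\eta L=\delta L/4$.

Suppose that, for arbitrarily large $N$, some family recognizes $H$ with $GS\le N^{(1-3\delta)K}$. Asymptotic notation below refers to these values of $N$, with all other parameters fixed. Let

$$\theta=N^{-K/L},\qquad \pi=\theta^2(1-\theta)/2 .$$

Let $x$ be a random assignment in which each variable equals 1 independently with probability $\pi$. Let $z$ be uniform in $[N]^K$ and independent of $x$. For $A\subseteq E$, let $x^A$ be obtained from $x$ by setting $z[e]$ to 1 for all $e\in A$.

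The assignment $x^E$ always belongs to $H$. Apply Lemma 1 with its distribution as $\mu$, and call the resulting network $\mathcal N$. Since $|B|=LN^\ell\le LN^{\delta K}$, its energy is bounded by

$$T=O\bigl(N^{(1-2\delta)K}\bigr).\tag{2}$$

It has $N^{O(1)}$ gates and bodies, and each body has at most $W$ literals.

For each gate $g$ of $\mathcal N$, fix an enumeration $\beta_1,\dots,\beta_M$ of its bodies. The *index* $\mathrm{ind}_g(y)$ is the least $j$ such that $\beta_j$ is true on $y$, or $M+1$ if there is no such $j$. The index determines the value of the gate.

For given $x$ and $z$, and for any function $F$ on assignments, let

$$\mathrm{Dep}(F)=\{e\in E: F(x^A)\ne F(x^{A\cup\{e\}})\text{ for some }A\subseteq E\}.$$

Removing the elements outside $\mathrm{Dep}(F)$ one at a time, we get

$$F(x^A)=F(x^{A\cap \mathrm{Dep}(F)}).\tag{3}$$

Call $Q\subseteq E$ *critical* for $g$ if for every $e\in Q$ there is $A\subseteq Q$ with

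$$\mathrm{ind}_g(x^A)\ne\mathrm{ind}_g(x^{A\cup\{e\}}).$$

**Lemma 2.** *Fix $x$ and $z$. If no medium set is critical for any gate of $\mathcal N$, then $\mathrm{Dep}(g)$ is small for every gate $g$.*

*Proof.* We use induction on the layers. For a variable, $\mathrm{Dep}$ has at most one element and is therefore small. By the induction hypothesis, every body $\beta_j$ of $g$ thus satisfies $|\mathrm{Dep}(\beta_j)|\le W\eta L$.

For $0\le j\le M$, let $F_j=\min(\mathrm{ind}_g,\,j+1)$. Then $F_0$ is constant and $F_M=\mathrm{ind}_g$. The value of $F_j$ is determined by the values of $F_{j-1}$ and $\beta_j$, so that

$$\mathrm{Dep}(F_j)\subseteq\mathrm{Dep}(F_{j-1})\cup\mathrm{Dep}(\beta_j).$$

Suppose that $\mathrm{Dep}(\mathrm{ind}_g)$ is not small. Take the least $j$ for which $Q=\mathrm{Dep}(F_j)$ is not small. By the inclusion above, $Q$ is medium.

For each $e\in Q$ there is a set $A$ with $F_j(x^A)\ne F_j(x^{A\cup\{e\}})$. By (3), we can take $A\subseteq Q$. Since $F_j$ is a function of $\mathrm{ind}_g$, the index also differs on these two assignments. So $Q$ is critical for $g$, contrary to the assumption.

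Hence $\mathrm{Dep}(\mathrm{ind}_g)$ is small, and so is its subset $\mathrm{Dep}(g)$. ∎

**Lemma 3.** *For each medium set $Q$, the probability that $Q$ is critical for some gate of $\mathcal N$ is $o(1)$.*

*Proof.* Form a random restriction $\rho$, independently of $z$, in two stages. First set each variable to 0 independently with probability $1-\theta^2$. Then apply a $\theta$-random restriction to the others. Each variable is free with probability $\theta^3$ and equals 1 with probability $\pi$. The assignment $x_\rho$, which extends $\rho$ by zeros, is therefore distributed as $x$.

The condition $\mathrm{ind}_g=j$ is a conjunction of bodies and negated bodies. Each binary digit of $\mathrm{ind}_g$ is a disjunction of such conditions. So one circuit of bounded depth and size $N^{O(1)}$ computes all gates of $\mathcal N$ and the $O(\log N)$ digits of each index.

Apply Proposition 2 to the second stage, with $\gamma=K/L$ and a sufficiently large $C\ge K$. There is a constant $c'$ such that, with probability at least $1-N^{-K}$, every gate and every digit depends on at most $c'$ variables under $\rho$. Call $\rho$ *good* in this case.

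Let $\rho$ be good. Say that a gate *survives* if it is true on some extension of $\rho$. A surviving gate is true on at least a fraction $2^{-c'}$ of all extensions. Every extension makes at most $T$ gates true. Averaging over the extensions shows that at most $2^{c'}T$ gates survive. The index of a surviving gate $g$ depends only on a set $J_g$ of $O(\log N)$ free variables. The index of any other gate is constant.

Let $\mathcal C(x,z)$ be the event that $Q$ is critical for some gate. Let $\mathcal F(\rho,z)$ be the event that $z[e]$ is free for all $e\in Q$. These variables are distinct, so that $\mathcal F$ has probability $\theta^{3|Q|}$ for each fixed $z$.

The event $\mathcal C(x,z)$ implies that $x(z[e])=0$ for all $e\in Q$, since otherwise adding $e$ to $A$ would have no effect. For fixed $z$, the distribution of $x$ conditioned on these zeros is the distribution of $x_\rho$ conditioned on $\mathcal F$. Averaging over $z$ gives

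$$\Pr[\mathcal C(x,z)]\le\theta^{-3|Q|}\Pr[\mathcal C(x_\rho,z)\text{ and }\mathcal F(\rho,z)].\tag{4}$$

Fix a good $\rho$, and suppose that both events on the right hold. All assignments $x_\rho^A$ with $A\subseteq Q$ extend $\rho$. Hence there is a surviving gate $g$ such that $z[e]\in J_g$ for all $e\in Q$.

Let $V\subseteq[K]$ be the set of numbers that occur in members of $Q$. Since $Q\subseteq V^\ell$ and $|Q|>\eta K^\ell$, we have $|V|\ge(1-\delta)K$. The list $(z[e])_{e\in Q}$ determines the coordinates of $z$ in $V$. For each $g$, there are $O((\log N)^L)$ such lists with all entries in $J_g$. So, for this $\rho$, the two events hold for at most a fraction

$$O\bigl(T(\log N)^LN^{-(1-\delta)K}\bigr)$$

of all $z$. By (2), this fraction is $O((\log N)^LN^{-\delta K})$.

Finally, $\theta^{-3|Q|}\le N^{3\delta K/4}$ because $Q$ is medium. The right-hand side of (4) is therefore at most

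$$N^{3\delta K/4}\Bigl(N^{-K}+O\bigl((\log N)^LN^{-\delta K}\bigr)\Bigr)=o(1).\qquad∎$$

*Proof of the Main Lemma.* Let $A$ be small, so that $|A|\le L/4$. If $z'$ witnesses that $x^A\in H$, then $x(z'[e])=1$ for all $e\notin A$. Hence

$$\Pr[x^A\in H]\le N^K\pi^{3L/4}\le N^K\theta^{3L/2}=N^{-K/2}.$$

The number of subsets of $E$ does not depend on $N$. By this estimate, Lemma 1(a), and Lemma 3, the following conditions hold together with probability at least $1/2-o(1)$:

- $\mathcal N$ accepts $x^E$;
- no medium set is critical for any gate;
- $x^A\notin H$ for every small $A$.

For large $N$, choose $x$ and $z$ satisfying them. Let $A=\mathrm{Dep}(f)$, where $f$ is the final gate of $\mathcal N$. By Lemma 2, $A$ is small, so that $x^A\notin H$. By (3), $\mathcal N$ accepts $x^A$. This contradicts Lemma 1(a). ∎

### A.2 Theorem 1

A *projection* is a map $x\mapsto\mathbf i_x$ from assignments to sets of input atoms such that, for each input atom, its membership in $\mathbf i_x$ is either constant or expressed by a single literal over $B$.

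**Lemma 4.** *For every admissible io-program $\Omega$ there are $d$ and $w$ with the following property. Fix $\mathbf v$ and a projection. For every set $O$ of output atoms, there is a $(d,w)$-network $\mathcal N_O$ that accepts $x$ iff $\Omega(\mathbf v,\mathbf i_x)$ has a stable model with output part $O$. In that case the model is unique, and the energy on $x$ is one more than its number of non-input atoms.*

*Proof.* Take $w$ and the sets $D(h)$, $D(\bot)$ from Proposition 1. In these sets, replace each output atom by its truth value in $O$. Replace each input atom by the constant or literal given by the projection, and simplify.

Since there is no private recursion, the private symbols can be listed as $p_1,\dots,p_l$ so that, for an atom $h$ with symbol $p_i$, all private atoms in $D(h)$ have symbols preceding $p_i$. The network has the following layers.

- For $i\le l$, layer $i$ consists of all precomputed atoms $h$ with symbol $p_i$. The bodies of $h$ are the members of $D(h)$.
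- Layer $l+1$ has a gate $h'$ for every $h\in O$. Its bodies are the members of $D(h)$.
- Layer $l+2$ has one gate, *fail*. Its bodies are the members of $D(\bot)$, the members of $D(h)$ for output atoms $h\notin O$, and the sets $\{\neg h'\}$ for $h\in O$.
- Layer $l+3$ has the final gate, with the single body $\{\neg\mathit{fail}\}$.

Given $\mathbf i_x$ and $O$, the first $l$ layers compute the only set of private atoms that satisfies the conditions of Proposition 1 for private atoms. The gate *fail* is false iff the remaining conditions hold. In that case the true gates are the private atoms of the stable model, one gate for each member of $O$, and the final gate. ∎

Suppose that all inputs $(\mathbf v,\mathbf i_x)$ belong to $\mathcal X$, and that $G=G(\Omega,\mathcal X)$ and $S=S(\Omega,\mathcal X)$ are finite. Take the networks $\mathcal N_O$ for the $G$ possible output parts. By Lemma 4, this family recognizes, with energy $S+1$, the set of all $x$ for which $\Omega(\mathbf v,\mathbf i_x)$ has a stable model.

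*Proof of Theorem 1.* Write $G$ and $S$ for the two quantities. We have $G\ge1$, and $S=0$ implies $G=1$. So we may assume that both are finite.

Take $d$ and $w$ from Lemma 4. Let $\delta=\varepsilon/(6k)$, and take $\ell$ and $K_0$ from the Main Lemma. Choose an integer $t>\ell/\varepsilon$ with $K=kt\ge K_0$, and let

$$N=\lfloor(n/k)^{1/t}\rfloor .$$

Partition $[K]$ into blocks $I_1,\dots,I_k$ of size $t$. For $x\in\{0,1\}^B$, define a family of subsets of $[k]\cup B$. It has one set for each pair $(j,y)$, where $j\in[k]$ and $y\colon I_j\to[N]$. This set consists of the element $j$ and of all $(e,u)\in B$ such that

$$x(e,u)=1,\quad\text{or}\quad e_i\in I_j\text{ and }y(e_i)\ne u_i\text{ for some }i\le\ell .$$

There are $kN^t\le n$ sets. The number of elements is $k+|B|=O(n^{\ell/t})$, which is at most $m$ for large $n$. Naming them by the terms $b_j$ and $a_i$ gives a projection into $\mathcal X_{n,m}$.

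For $N\ge2$, the union of the family is $[k]\cup B$. To cover $[k]$ with at most $k$ sets, we must choose exactly one set for each $j$. Such choices correspond to tuples $z\in[N]^K$. The sets corresponding to $z$ leave $(e,u)$ uncovered iff $(e,u)=z[e]$ and $x(e,u)=0$. Hence the family has a cover by at most $k$ sets iff $x\in H_{\ell,K,N}$.

By Lemma 4 and the Main Lemma, for large $n$,

$$G(S+1)>N^{(1-3\delta)kt}\ge c_0\,n^{k-\varepsilon/2},\tag{5}$$

where $c_0>0$ is a constant. This excludes $S=0$. Thus $2GS\ge G(S+1)$, and the theorem follows. ∎

### A.3 Theorem 2

*Proof.* For (a), take $\Omega_{k,k}$ and declare its output symbols private. For (b), take $\Omega_{k,0}$. The description of stable models in Section 5.2 applies to infinite inputs as well, so that both programs implement (1). In the first program, the private atoms of a nonempty stable model are *found* and one atom for each $\mathit{pick}_i$.

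For (c), let $\Omega$ be an admissible implementation of (1). It encodes $k$-cover and has $G=1$. The bound on private atoms therefore follows from Theorem 1.

Suppose that all private symbols of $\Omega$ have arity less than $k$. Use the projection from the proof of Theorem 1 with $\varepsilon=1/2$. Name the sets and elements by pairwise distinct symbolic constants, and let $C$ be the set of these names. Then $|C|=O(n)$, and $\mathcal N_\emptyset$ accepts exactly $H_{\ell,K,N}$.

We claim that, for each private symbol $p$, the gates $p(\mathbf r)$ compute only $O(n^{k-1})$ different functions of $x$.

Substituting the completed definitions into one another gives a first-order formula $\varphi_p$ without private symbols. The gate $p(\mathbf r)$ is true on $x$ iff $\varphi_p(\mathbf r)$ holds in the standard interpretation given by $\mathbf i_x$. Rewrite $\varphi_p$ in a finite relational vocabulary. Use ternary predicates for the arithmetic operations, and unary predicates for the integer sort and for the constants occurring in the formula. Let $q$ be its quantifier rank.

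The members of $C$ divide the other precomputed terms into $|C|+1$ intervals, some of which may be empty. All numerals lie in the first interval. The *description* of a tuple $\mathbf r$ records

- for each component, the member of $C$ that it equals or the interval that contains it;
- for each interval containing components, the sentences of quantifier rank at most $q$ that are true in that interval when those components are named by constants.

Descriptions do not depend on $x$, since $s$ is empty on every interval. Up to equivalence there are finitely many such sentences. As $\mathbf r$ has at most $k-1$ components, there are $O(n^{k-1})$ descriptions.

Let $\mathbf r$ and $\mathbf r'$ have the same description. On every interval containing components, the duplicator wins the $q$-round Ehrenfeucht–Fraïssé game between the two ways of naming them (see Libkin 2004, Chapter 3). Combine these strategies with the identity on $C$ and on the other intervals.

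The combined strategy wins on the whole structure, for every $x$. Indeed, $s$ relates only members of $C$, arithmetic relates only members of the first interval, and the order between different pieces is fixed. So $p(\mathbf r)$ and $p(\mathbf r')$ compute the same function, which proves the claim.

In each layer, keep one gate for each function and substitute it for the equivalent gates. We obtain a $(d,w)$-network with $O(n^{k-1})$ gates that accepts exactly $H_{\ell,K,N}$. By the Main Lemma and the estimate in (5), its energy on some assignment exceeds $c_0n^{k-1/4}$. This is impossible for large $n$. ∎

### A.4 Theorem 3

*Proof.* For each problem, we give a projection from $\{0,1\}^r$ into $\mathcal X_n$, with $r\ge n/2-2$, under which the positive inputs correspond to the assignments of odd parity. For parity itself, take $r=n$.

For exact cover, let $r=\lfloor n/2\rfloor-1$. The elements are $1,\dots,r$ and the pairs $(i,b)$ with $0\le i\le r$ and $b\in\{0,1\}$. The sets are $\{(0,1)\}$, $\{(r,1)\}$, and

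$$R_{i,b}=\{\,i,\ (i-1,b),\ (i,\,1\oplus b\oplus x_i)\,\}\qquad(1\le i\le r,\ b\in\{0,1\}).$$

There are at most $n$ sets and at most $2n$ elements, and every element belongs to some set. Each membership is constant or given by a literal.

An exact cover must contain exactly one set $R_{i,b_i}$ for each $i$. The element $(0,0)$ forces $b_1=0$. For $1\le i<r$, the elements $(i,0)$ and $(i,1)$ force $b_{i+1}=b_i\oplus x_i$. The element $(r,0)$ forces $b_r\oplus x_r=1$. Thus $x$ has odd parity. Conversely, if $x$ has odd parity, then these sets and the two singletons form an exact cover.

As before, we may assume that $G$ and $S$ are finite. By Lemma 4, a family of $G$ networks recognizes the odd assignments with energy $S+1$. Its parameters $d$ and $w$ do not depend on $n$.

Apply Lemma 1 with the uniform distribution on the odd assignments. The resulting network rejects all even assignments and accepts at least half of the odd ones. Replacing its bodies by conjunctions and its gates by disjunctions gives a circuit of bounded depth and size $(G(S+1)r)^{O(1)}$. This circuit agrees with parity on at least three quarters of all assignments.

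By Proposition 3, there is $\gamma'>0$ such that $G(S+1)\ge2^{r^{\gamma'}}$ for all large $n$. This excludes $S=0$. Hence $GS\ge2^{n^\gamma}$ for any fixed positive $\gamma<\gamma'$ and all large $n$. ∎
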